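# A Projection Gradient Method for Linearly Constrained Optimization That Converges Q-Superlinearly by Its Step Lengths Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** A rule is given for the step lengths of the projection gradient method, with the Euclidean metric kept fixed. A safeguard makes every accumulation point of the main sequence of iterates a Karush-Kuhn-Tucker (K-T) point. Suppose that one such point satisfies the second-order sufficient condition, and that the gradient has a first-order expansion there with remainder of order $1+\nu$, $0<\nu\le1$. Then, in exact arithmetic, the method either terminates or converges one-step Q-superlinearly. Linear independence, strict complementarity and a Dennis-Moré condition are not assumed. If $\nu$ is known, any Q-order $\tau>1$ with $\tau^{2n+1}<1+\nu/2$ can be prescribed in $\mathbb R^n$. For $n\ge2$, no deterministic step-length rule can guarantee a Q-order above $(1+\nu)^{1/(n-1)}$.

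**Key words:** Linear constraints, projection gradient method, step length, global convergence, Q-superlinear convergence, Q-order

## INTRODUCTION

The problem treated here is

$$\min f_0(x)\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n: f_j(x)\le0,\ j\in I;\ f_j(x)=0,\ j\in E\},\tag{1}$$

where $I,E$ are finite and $f_j(x)=a_j^Tx-b_j$. We write $I(x)=\{j\in I:f_j(x)=0\}$.

The projection method of Rosen (1960) moves along the negative gradient, projected on a face of $X$. The usual way to accelerate it is to change the metric. Zhu and Zhang (2006) project in the metric of a matrix $B_k$. Their Theorem 3 gives $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$ for bounded iterates under linear independence, strict complementarity and the second-order sufficient condition. It also assumes that $B_k$ converges and satisfies a condition of Dennis-Moré type.

Several of these hypotheses have been relaxed elsewhere. Bonnans (1994) and Sarabi (2020) dispense with strict complementarity, and Lee and Wright (2026) treat degenerate solution sets. Wang *et al.* (2024) and Jin and Yu (2027) obtain explicit quasi-Newton rates for classes of convex problems. All these methods bend the search direction with a Hessian or an approximation of it.

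Much less is known when only the step length may be chosen. On a strictly convex quadratic, the reciprocals of the eigenvalues give finite termination. On two-dimensional quadratics, the rule of Barzilai and Borwein (1988) is R-superlinear and that of Dai and Yuan (2003) is Q-superlinear. Dai and Fletcher (2005) describe a transition from superlinear to linear behaviour of such rules as the dimension grows. For general functions, Dai *et al.* (2006) prove local linear convergence of a cyclic rule and report numerical evidence of superlinear convergence. The closest earlier method is that of Fletcher (2012), which takes its step lengths from Ritz values of recent gradients. Curtis and Guo (2018) prove that it is R-linear on quadratics. We know of no step-length rule that has been proved Q-superlinear for general nonquadratic functions in arbitrary dimension, even without constraints.

This study gives such a rule. Under the assumptions stated in the abstract, all but finitely many iterations have the form

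$$x^{k+1}=x^k-\alpha_kP\nabla f_0(x^k),\qquad \alpha_k>0,$$

with a fixed orthogonal projector $P$ and one new gradient per iteration. Thus the conclusion of Zhu and Zhang is reached with the scalar matrices $B_k=\alpha_k^{-1}\mathrm{Id}$. Their linear independence, strict complementarity and two hypotheses on $B_k$ are dropped, and an explicit Q-order is obtained (Theorem 2). The excess of this order over one is optimal among deterministic step-length rules, up to a constant factor (Theorem 3).

In return we need a Hölder remainder at the solution, and the safeguard uses Euclidean projections on $X$. The results are asymptotic. We do not claim that the method is faster in practice than variable metric methods.

The idea is to remove the largest eigencomponent of the gradient *incompletely*, leaving it at a prescribed small level. Successive levels are widely separated, so the components form a queue. Eventually one component dominates at every iteration, and a scalar step then acts like a Newton step.

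Several tools are borrowed. Spectral information is read from past gradients as in Fletcher (2012), using a modified-moment recurrence (cf. Sack and Donovan, 1972) and a weighted form of the estimator of Capon (1969). The working set follows Facchinei *et al.* (1998). The safeguard is a watchdog (Chamberlain *et al.*, 1982) built on the projection step of Goldstein (1964). Theorem 3 uses a resisting oracle (Nemirovsky and Yudin, 1983).

## DESCRIPTION OF ALGORITHM

One assumption is in force throughout.

**H 1:** $X\ne\emptyset$, and $f_0$ is continuously differentiable on $\mathbb R^n$.

Let $\Pi_X$ be the Euclidean projection on $X$. For $x\in X$ put

$$d(x)=\Pi_X(x-\nabla f_0(x))-x,\qquad r(x)=\|d(x)\|,\qquad L(x)=E\cup\{j\in I:f_j(x)\ge-\sqrt{r(x)}\}.$$

The map $d$ is continuous and $\nabla f_0(x)^Td(x)\le-r(x)^2$. Since the constraints are linear, $r(x)=0$ exactly at K-T points.

The algorithm consists of *runs*. Each run starts from a *checkpoint* $z\in X$ and produces points $x^k$ and projected gradients $g^k$. Fix an integer $w\ge1$; the choice $w=n$ will always be admissible.

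**Definition 1:** Let $0<\|g^0\|<1/e$. Put $\Lambda_k=\ln(1/\|g^0\|)$ for all integers $k<w$. For $k\ge w$ use one of the following schedules, the same in every run:

$$\text{(A)}\quad\Lambda_k=\tau\Lambda_{k-1}\ \ (\tau>1\text{ fixed}),\qquad\qquad\text{(B)}\quad\Lambda_k=\Lambda_{k-1}+\sqrt{\Lambda_{k-1}}.$$

The *levels* of the run are $\varepsilon_k=e^{-\Lambda_k}$.

**Definition 2:** For $k\ge w$ write $u^a=g^{k-w+a}$ and $\beta_a=\alpha_{k-w+a}$. Define polynomials

$$\pi_0=1,\qquad\pi_{a+1}(t)=(1-\beta_at)\pi_a(t),\qquad v(t)=(\pi_0(t),\dots,\pi_w(t))^T.$$

Let $W=(W_{ab})_{a,b=0}^w$ be the symmetric matrix with $W_{aa}=\|u^a\|^2$, $W_{a,a+1}=(u^a)^Tu^{a+1}$ and

$$W_{a,b+1}=W_{ab}-\frac{\beta_b}{\beta_a}\,(W_{ab}-W_{a+1,b}),\qquad0\le a<b<w.\tag{2}$$

Put $M_k=W+\varepsilon_{k+1}^2\mathrm{Id}$. If $M_k$ is positive definite, put

$$K_k(t)=\frac{\pi_w(t)^2}{v(t)^TM_k^{-1}v(t)}.$$

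The rational function $K_k$ is determined by $O(w)$ stored scalars. Only the current and previous projected gradients need be kept.

**Algorithm A**

**Step 0:** Choose $z\in X$, $w$ and a schedule.

**Step 1:** If $r(z)=0$, stop. Set $L=L(z)$ and $F=\{x:f_j(x)=0,\ j\in L\}$. If $F=\emptyset$, go to Step 5.

Let $x^0$ be the projection of $z$ on $F$, and let $P$ be the orthogonal projector on $\{h:a_j^Th=0,\ j\in L\}$. If $x^0\notin X$, go to Step 5. If $r(x^0)=0$, stop. Set $g^0=P\nabla f_0(x^0)$. If $\|g^0\|\notin(0,1/e)$, go to Step 5. Set $k=0$.

**Step 2:** With $g^k=P\nabla f_0(x^k)$, go to Step 5 unless all of the following hold:

$$x^k\in X,\qquad\|g^k\|\le\Lambda_k\varepsilon_{k-w};\tag{3}$$

$$\|g^k\|\ge\Lambda_k\varepsilon_k\qquad\text{if }k\ge w;\tag{4}$$

$$r(x^k)\le\Lambda_k\|g^k\|\ \text{ and }\ L(x^k)=L\qquad\text{if }k\in\{1,2,4,8,\dots\}.\tag{5}$$

**Step 3:** If $k<w$, set $\alpha_k=1/\Lambda_k$. If $k\ge w$ and $M_k$ is not positive definite, go to Step 5. If $k\ge w$ and $M_k$ is positive definite, choose $\theta_k\in[1/\Lambda_k,\Lambda_k]$ at which $K_k$ is at least half of its maximum on this interval, and set

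$$\alpha_k=\frac1{\theta_k}\Big(1+\frac{\varepsilon_k}{\|g^k\|}\Big).\tag{6}$$

**Step 4:** Set $x^{k+1}=x^k-\alpha_kg^k$, increase $k$ by one, and go to Step 2.

**Step 5:** Find the first $s\in\{1,\frac12,\frac14,\dots\}$ such that

$$f_0(z+sd(z))\le f_0(z)-\tfrac s2r(z)^2.\tag{7}$$

Replace $z$ by $z+sd(z)$, or by any point of $X$ with no larger objective value. Go to Step 1.

## CONVERGENCE OF ALGORITHM

We begin with global convergence, which needs only H 1.

**Lemma 1:** Every step of a run satisfies $1/\Lambda_k\le\alpha_k\le2\Lambda_k$. The total length of the steps of a run is at most $C\|g^0\|^{1/2}$, where $C$ depends only on $w$ and the schedule.

**Proof:** The first claim follows from (4), (6) and $\Lambda_k>1$. By (3), and since $\Lambda_k/\Lambda_{k-w}$ is bounded,

$$\|x^{k+1}-x^k\|\le2\Lambda_k^2\varepsilon_{k-w}\le Ce^{-\Lambda_{k-w}/2}.$$

For $k\ge w$ the increments $\Lambda_k-\Lambda_{k-1}$ are at least $\tau-1$ under (A) and at least $1$ under (B). Summing a geometric series gives the second claim. ∎

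**Theorem 1:** Under H 1, exactly one of the following occurs.

1. The algorithm stops at a K-T point.
2. Step 5 is executed infinitely often, and every accumulation point of the checkpoints is a K-T point.
3. The last run is infinite and converges to a K-T point.

**Proof:** The search in Step 5 is finite because $\nabla f_0(z)^Td(z)\le-r(z)^2<0$. Both stopping tests give K-T points.

Suppose that infinitely many checkpoints accumulate at $\bar z$ and that $r(\bar z)>0$. Their objective values decrease to $f_0(\bar z)$. Some $\bar s=2^{-i}$ satisfies (7) strictly at $\bar z$, hence at all nearby points of $X$. Every checkpoint near $\bar z$ therefore gives a decrease of at least $\bar s\,r(\bar z)^2/4$, which is impossible.

An infinite run converges by Lemma 1, and its limit lies in $X$. By (3) and (5), $r(x^k)\le\Lambda_k^2\varepsilon_{k-w}\to0$ along the powers of two. So the limit is a K-T point. ∎

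By the *main sequence* we mean the checkpoints in case 2 and the last run in case 3. It has an accumulation point whenever the initial level set of $f_0$ in $X$ is bounded.

The rate of convergence requires the following assumptions at a K-T point $x^*$.

**H 2:** For some symmetric matrix $H_*$ and some $\nu\in(0,1]$,

$$\nabla f_0(x)=\nabla f_0(x^*)+H_*(x-x^*)+O(\|x-x^*\|^{1+\nu}).$$

**H 3:** $h^TH_*h>0$ for every $h\ne0$ such that $\nabla f_0(x^*)^Th=0$, $a_j^Th\le0$ for $j\in I(x^*)$, and $a_j^Th=0$ for $j\in E$.

H 2 holds if the Hessian is $\nu$-Hölder near $x^*$, and H 3 is the ordinary second-order sufficient condition.

Put $L^*=E\cup I(x^*)$, $T=\{h:a_j^Th=0,\ j\in L^*\}$ and $F^*=x^*+T$. From now on $P$ is the orthogonal projector on $T$ and $g(x)=P\nabla f_0(x)$. The K-T conditions give $g(x^*)=0$, so by H 3 the operator $H=PH_*|_T$ is positive definite. Let $\lambda_1,\dots,\lambda_p$ be its distinct eigenvalues and $P_1,\dots,P_p$ the corresponding spectral projectors. Clearly $p\le\dim T\le n$.

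**H 4:** $w\ge p$. If schedule (A) is used, then also $\tau^{2w+1}<1+\nu/2$.

In particular, schedule (B) with $w=n$ satisfies H 4 without any knowledge of the problem.

We assume H 1–H 4 until the end of the proof of Theorem 2 and use these conventions:

- Positive constants $c,C$ depend only on the problem, $x^*$, $w$ and the schedule. They may change from line to line.
- $A\asymp B$ means $cB\le A\le CB$, and $A\lesssim B$ means $A\le C\Lambda_k^CB$.
- The symbol $o(\cdot)$, in estimates at step $k$, refers to $\varepsilon_k\to0$, uniformly over all runs and all $k$.

For $k\ge w$ and every fixed $N$,

$$\Lambda_k^N\varepsilon_k=o(\varepsilon_{k-1}),\qquad\Lambda_k^N\varepsilon_{k-2w}^{2+\nu}=o(\varepsilon_{k+1}^2).\tag{8}$$

The first relation is immediate from Definition 1. The second holds under (A) because $\Lambda_{k+1}\le\tau^{2w+1}\Lambda_{k-2w}$, and under (B) because $\Lambda_{k+1}/\Lambda_{k-2w}\to1$.

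**Lemma 2:** There is a ball $U$ centred at $x^*$ such that $U\cap F^*\subset X$ and $L(x)=L^*$ on $U\cap X$. Moreover $\|g(x)\|\asymp r(x)\asymp\|x-x^*\|$ on $U\cap F^*$.

**Proof:** H 2 and nonexpansiveness of $\Pi_X$ give $r(x)\le C\|x-x^*\|$ near $x^*$.

Suppose the reverse bound fails. Then $r(x)=o(\|x-x^*\|)$ along some sequence of points $x\in X\setminus\{x^*\}$ tending to $x^*$. Put $y=x+d(x)$ and $t=\|y-x^*\|$. Along a subsequence, $(y-x^*)/t$ and $(x-x^*)/t$ tend to the same unit vector $h$. The projection inequality gives

$$\nabla f_0(x)^T(y-x^*)\le(x-y)^T(y-x^*)=o(t^2).$$

By H 2,

$$\nabla f_0(x^*)^T(y-x^*)+t^2h^TH_*h\le o(t^2).$$

The first term is nonnegative, so $h^TH_*h\le0$ and $\nabla f_0(x^*)^Th=0$. Since $y\in X$, this contradicts H 3. Hence $r(x)\asymp\|x-x^*\|$ for $x\in X$ near $x^*$.

For such $x$ and $j\in I(x^*)$ we get $f_j(x)\ge-Cr(x)\ge-\sqrt{r(x)}$. The other inequality constraints stay bounded away from zero. This proves the first two claims. The last follows from $g(x)=H(x-x^*)+O(\|x-x^*\|^{1+\nu})$ on $F^*$. ∎

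Consider a run with $L=L^*$ and a step from $x^k\in U$. By continuity, the remainder bound in H 2 holds on every bounded set. By Lemma 2, $\|x^{k+1}-x^*\|\le(C+\alpha_k)\|g^k\|$. Subtracting the expansions at $x^{k+1}$ and $x^k$ gives

$$g^{k+1}=(\mathrm{Id}-\alpha_kH)g^k+\xi^k,\qquad\|\xi^k\|\le C(1+\alpha_k)^2\|g^k\|^{1+\nu}.\tag{9}$$

Write $c_i^k=\|P_ig^k\|$. We call an index $k\ge w$ *regular* if $L=L^*$, the points $x^{k-w},\dots,x^k$ lie in $U$ and have passed Step 2, and $\varepsilon_k\le\bar\varepsilon$. Here $\bar\varepsilon>0$ is a constant small enough for the next two lemmas.

**Lemma 3:** If $k$ is regular, then $M_k$ is positive definite, and there is an index $i=i_k$ such that

$$c_i^k\ge c\|g^k\|,\qquad|\theta_k-\lambda_i|=o(\varepsilon_k/\|g^k\|).\tag{10}$$

**Proof:** Put $\sigma=\varepsilon_{k+1}^2$ and $G=\Lambda_k\varepsilon_{k-2w}$. By (3), $\|u^a\|\le G$ for $0\le a\le w$. By (8), for every fixed $N$,

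$$\Lambda_k^NG^{2+\nu}=o(\sigma),\qquad\Lambda_k^NG^{1+\nu}=o(\varepsilon_{k+1}).\tag{11}$$

*Comparison with a Gram matrix.* Iterating (9) and using Lemma 1, we get

$$\|u^a-\pi_a(H)u^0\|\lesssim G^{1+\nu}.\tag{12}$$

Let $W^*$ be the Gram matrix of the vectors $\pi_a(H)u^0$. We have

$$t\pi_a(t)=\big(\pi_a(t)-\pi_{a+1}(t)\big)/\beta_a.\tag{13}$$

This identity and the symmetry of $H$ show that $W^*$ satisfies (2). By (12), the diagonal and superdiagonal entries of $W-W^*$ are $\lesssim G^{2+\nu}$ in absolute value. Since $\beta_b/\beta_a\le2\Lambda_k^2$, recurrence (2) extends this bound to all entries. Hence, by (11),

$$W^*+\tfrac12\sigma\,\mathrm{Id}\preceq M_k\preceq W^*+2\sigma\,\mathrm{Id},\tag{14}$$

and $M_k$ is positive definite.

Put $\gamma_l=\|P_lu^0\|$. For $\zeta\in\mathbb R^{w+1}$ and $Q=\sum_a\zeta_a\pi_a$,

$$\zeta^TW^*\zeta=\sum_l\gamma_l^2Q(\lambda_l)^2.$$

Also $K_k(t)=\pi_w(t)^2\kappa(t)$, where

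$$\kappa(t)=\frac1{v(t)^TM_k^{-1}v(t)}=\min\{\zeta^TM_k\zeta:\ Q(t)=1\}.\tag{15}$$

*A lower bound for $K_k(\theta_k)$.* Put $\tilde c_l=|\pi_w(\lambda_l)|\gamma_l$. By (11) and (12), $|\tilde c_l-c_l^k|=o(\varepsilon_{k+1})$, and this is $o(\|g^k\|)$ by (4). Equations (14) and (15) give $\kappa(\lambda_l)\ge\gamma_l^2$, so $K_k(\lambda_l)\ge\tilde c_l^2$. For small $\bar\varepsilon$ all eigenvalues lie in $[1/\Lambda_k,\Lambda_k]$. Since $\sum_l(c_l^k)^2=\|g^k\|^2$, it follows that

$$K_k(\theta_k)\ge\|g^k\|^2/(4p).\tag{16}$$

*Two upper bounds.* Let $\lambda_i$ be an eigenvalue nearest to $\theta_k$, and put $\delta=|\theta_k-\lambda_i|$. For $l\ne i$, the distance $|\theta_k-\lambda_l|$ is at least half the smallest gap between eigenvalues. Therefore the polynomials

$$Q_1(t)=\prod_{l\ne i}\frac{t-\lambda_l}{\theta_k-\lambda_l},\qquad Q_2(t)=(t-\lambda_i)Q_1(t)$$

have monomial coefficients bounded by $C$. Their degrees are at most $p\le w$. By (13), their coefficient vectors in the basis $\pi_0,\dots,\pi_w$ have norm $\lesssim1$.

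Now $Q_1(\theta_k)=1$, and $Q_1$ vanishes at every eigenvalue other than $\lambda_i$. Further, $|Q_2(\theta_k)|=\delta$, and $Q_2$ vanishes at all eigenvalues. So (14) and (15) give

$$\kappa(\theta_k)\le C\gamma_i^2+C\Lambda_k^C\sigma,\qquad\delta^2\kappa(\theta_k)\lesssim\sigma.\tag{17}$$

On $[1/\Lambda_k,\Lambda_k]$ we have $|\pi_w|\lesssim1$ and $|\pi_w'|\lesssim1$. From (16) and the second bound in (17), $\delta\lesssim\varepsilon_{k+1}/\|g^k\|$. With (8), this is the second claim in (10).

Using both bounds in (17),

$$K_k(\theta_k)\le2\pi_w(\lambda_i)^2\kappa(\theta_k)+2\big(\pi_w(\theta_k)-\pi_w(\lambda_i)\big)^2\kappa(\theta_k)\le C\tilde c_i^2+C\Lambda_k^C\sigma.$$

The last term is $o(\|g^k\|^2)$ by (4) and (8). Hence (16) gives $\tilde c_i\ge c\|g^k\|$, and the first claim in (10) follows. ∎

We say that the index $i_k$ is *served* at step $k$.

**Lemma 4:** If $k$ is regular, then $\|g^{k+1}\|\le C\|g^k\|$ and

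$$c_{i_k}^{k+1}\asymp\varepsilon_k,\qquad c\,c_l^k-\varepsilon_{k+1}\le c_l^{k+1}\le C\,c_l^k+\varepsilon_{k+1}\quad(l\ne i_k).\tag{18}$$

If $k-w,\dots,k-1$ are all regular, then

$$\|g^k\|\le C\varepsilon_{k-w}.\tag{19}$$

**Proof:** Put $\eta=\varepsilon_k/\|g^k\|$, so that $\eta\le1/\Lambda_k=o(1)$. By (6) and (10),

$$1-\alpha_k\lambda_{i_k}=-\eta(1+o(1)),\qquad1-\alpha_k\lambda_l=1-\lambda_l/\lambda_{i_k}+o(1).$$

For $l\ne i_k$, the second factor is bounded and bounded away from zero. By (9) and (11), $\|\xi^k\|=o(\varepsilon_{k+1})$. Applying the spectral projectors to (9) and using $c_{i_k}^k\asymp\|g^k\|$, we obtain (18) and $\|g^{k+1}\|\le C\|g^k\|$.

For (19), consider the $w\ge p$ steps $k-w,\dots,k-1$. Either every index is served during these steps, or some index is served twice.

In the first case, apply (18) to each index from its last service onwards. This gives $c_l^k\le C\varepsilon_{k-w}$ for all $l$.

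In the second case, let $a<b$ be successive services of an index $i$. By (10) and (18), $\|g^b\|\le Cc_i^b\le C\varepsilon_a\le C\varepsilon_{k-w}$. Finally, $\|g^k\|\le C\|g^b\|$, since $k-b\le w$. ∎

**Lemma 5:** If a checkpoint $z$ is sufficiently close to $x^*$, then either the algorithm stops in Step 1 or the run from $z$ is infinite.

**Proof:** By Lemma 2, $L=L^*$. Also $\|x^0-x^*\|\le\|z-x^*\|$, so $x^0\in X$. If $g^0=0$, then $x^0=x^*$ and the algorithm stops. Otherwise $\|g^0\|$ is as small as we wish, and $\Lambda_0$ exceeds any given constant.

Suppose that the run has reached $x^k$. By Lemma 1, $x^0,\dots,x^k\in U$. Lemma 2 then gives $x^k\in X$ and (5). All indices $j$ with $w\le j<k$ are regular. It remains to check the bounds on $\|g^k\|$ in (3) and (4).

If $k\le w$, the preceding steps have length parameter $1/\Lambda_0$, and (9) gives $\frac12\|g^0\|\le\|g^k\|\le2\|g^0\|$. This implies (3). For $k=w$ it implies (4), by (8) and $\|g^0\|=\varepsilon_{w-1}$.

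If $k>w$, then (18) and (8) give $\|g^k\|\ge c\,\varepsilon_{k-1}\ge\Lambda_k\varepsilon_k$. For $w<k<2w$, Lemma 4 gives $\|g^k\|\le C\|g^0\|=C\varepsilon_{k-w}$. For $k\ge2w$ the same bound is (19). Since $C\le\Lambda_k$, (3) holds.

Thus $x^k$ passes Step 2. If $k\ge w$, the index $k$ is regular and Step 3 succeeds by Lemma 3. The claim follows by induction. ∎

We can now prove the main result.

**Theorem 2:** Let H 1 hold. Suppose that Algorithm A does not stop and that its main sequence has an accumulation point $x^*$ at which H 2–H 4 hold. Then Step 5 is executed only finitely often, and the last run converges to $x^*$. There is an integer $q$ with $1\le q\le p$ such that, for all large $k$,

$$\|x^k-x^*\|\asymp\varepsilon_{k-q}.\tag{20}$$

Consequently, under either schedule,

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

Under schedule (A), $\|x^{k+1}-x^*\|\asymp\|x^k-x^*\|^\tau$ for all large $k$.

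**Proof:** Lemma 5 excludes case 2 of Theorem 1. So the last run is infinite and converges to $x^*$. By (5) and Lemma 2, its working set is $L^*$. Hence all large $k$ are regular.

We claim that an index $i$ served at a large time $a$ is served again at one of the times $a+1,\dots,a+w$. Otherwise (18) and (8) would give $c_i^{a+w+1}\ge c\,\varepsilon_a$. But (19) gives $\|g^{a+w+1}\|\le C\varepsilon_{a+1}=o(\varepsilon_a)$, a contradiction.

Let $S$ be the set of indices served infinitely often, and put $q=|S|$. For large $k$ we have $i_k\in S$. For $i\in S$, let $a_i(k)$ be the last time before $k$ at which $i$ was served. By the claim, $k-w\le a_i(k)<k$. Therefore (18) and (8) give

$$c_i^k\asymp\varepsilon_{a_i(k)},\qquad i\in S.\tag{21}$$

The times $a_i(k)$ are distinct, and the ratio of consecutive levels tends to zero. By (10), $c_{i_k}^k\ge c\,c_i^k$ for every $i$. So for large $k$, the index $i_k$ is the member of $S$ with the smallest $a_i(k)$.

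It follows that, once an index has been served, each of the other $q-1$ members of $S$ is served exactly once before it is served again. Thus $a_{i_k}(k)=k-q$ for large $k$. By Lemma 2, (10) and (21),

$$\|x^k-x^*\|\asymp\|g^k\|\asymp c_{i_k}^k\asymp\varepsilon_{k-q}.$$

The remaining statements follow from (8), and from $\varepsilon_{k+1}=\varepsilon_k^\tau$ under (A). ∎

**Remark:** By (9) and Theorem 2, $\|(\alpha_k^{-1}\mathrm{Id}-H)g^k\|=o(\|g^k\|)$. So the Dennis-Moré condition assumed by Zhu and Zhang (2006) is here a conclusion, and it holds for scalar matrices. These matrices do not converge if $q\ge2$, since $\alpha_k^{-1}$ asymptotically cycles through $q$ distinct eigenvalues.

With $w=n$, Theorem 2 provides Q-orders $\tau$ with $\tau-1$ of size $\nu/n$. The last result shows that this size cannot be improved by any deterministic choice of step lengths, even without constraints.

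**Theorem 3:** Let $n\ge2$, $0<\nu\le1$, $X=\mathbb R^n$ and $x^0\ne0$. Consider the iteration $x^{k+1}=x^k-\alpha_k\nabla f_0(x^k)$, where $\alpha_k\in\mathbb R$ is chosen by any deterministic rule from the points, function values and gradients seen so far. There is a strongly convex $f_0$, with $\nu$-Hölder Hessian and minimizer $0$, such that no iterate equals $0$ and the following holds. If $x^k\to0$ Q-superlinearly, then

$$\liminf_{k\to\infty}\ \|x^{k+n-1}\|\big/\|x^k\|^{1+\nu}>0.\tag{22}$$

In particular, the iterates cannot converge to $0$ with Q-order $\tau$ if $\tau^{n-1}>1+\nu$.

**Proof:** Start from $\frac12x^TDx$ with $D=\mathrm{diag}(1,\dots,n)$. We add smooth bumps as the iterates are generated, each one before the function is evaluated at the new point. Fix a small $\mu>0$ and a smooth cutoff $\psi$ that equals $1$ near the origin and is supported in the ball of radius $\frac12$. Call $x^k$ a *record* if $\|x^k\|<\frac14\|x^j\|$ for all $j<k$.

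*Construction.* At a record $x^k$, let $i_k$ be an index of a coordinate of largest modulus. For $l\ne i_k$ choose $s_l\in\{\pm1\}$ with $s_l(i_k-l)x_l^k\ge0$. Define a vector $b$ by

$$b_{i_k}=0,\qquad b_l=-\mu s_l\|x^k\|^{1+\nu}\quad(l\ne i_k),$$

and add the bump $\psi\big((x-x^k)/\|x^k\|\big)\,b^T(x-x^k)$.

At a new point $x^k$ that is not a record, add if necessary a bump that makes the gradient at $x^k$ linearly independent of $x^k$. Take its $C^3$ norm at most $\mu2^{-k}$. Take its support inside the ball of radius $\|x^k\|/2$ about $x^k$, avoiding all earlier iterates. At a previously visited point add nothing.

No bump changes the data at an earlier iterate. At a record all earlier bumps vanish, so $\nabla f_0(x^k)=Dx^k+b$. This vector is not a multiple of $x^k$. Indeed, coordinate $i_k$ would force the factor to be $i_k$, and the signs chosen for $b$ exclude this. Hence no step reaches $0$.

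The record bumps have disjoint supports. Their derivatives of order $j\le3$ are bounded by $C\mu\|x^k\|^{2+\nu-j}$. The other bumps are summable in $C^3$, and every bump vanishes near $0$. So the resulting $f_0$ has a $\nu$-Hölder Hessian and $\nabla f_0(0)=0$. It is strongly convex for small $\mu$.

*The bound.* Suppose that $x^k\to0$ Q-superlinearly. Then all late iterates are records, and

$$x_{i_k}^{k+1}=(1-\alpha_ki_k)x_{i_k}^k,\qquad|x^k_{i_k}|\ge\|x^k\|/\sqrt n.$$

Therefore $\alpha_ki_k\to1$. For large $k$ we thus have $\alpha_k\ge1/(2n)$ and $|\alpha_k^{-1}-i_k|\le\frac12$. For $l\ne i_k$,

$$x_l^{k+1}=\alpha_k\big[(\alpha_k^{-1}-l)x_l^k-b_l\big].$$

The two terms $(\alpha_k^{-1}-l)x_l^k$ and $-b_l$ cannot have opposite signs. Hence

$$|x_l^{k+1}|\ge\frac1{2n}\Big(\tfrac12|x_l^k|+\mu\|x^k\|^{1+\nu}\Big).$$

Choose $l$ different from the $n-1$ indices $i_k,\dots,i_{k+n-2}$. Applying the last inequality $n-1$ times gives

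$$|x_l^{k+n-1}|\ge2\mu(4n)^{1-n}\|x^k\|^{1+\nu},$$

which proves (22). Convergence with Q-order $\tau>1$ would give $\|x^{k+n-1}\|=O(\|x^k\|^{\tau^{n-1}})$, so $\tau^{n-1}\le1+\nu$. ∎

For functions with Lipschitz Hessian and a nondegenerate minimizer in $\mathbb R^n$, $n\ge2$, the supremum of the Q-orders that deterministic step lengths can guarantee therefore lies between $(3/2)^{1/(2n+1)}$ and $2^{1/(n-1)}$. Its exact value is not determined here.
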